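# Log-Sobolev Inequalities and Approximate Counting for the Knapsack Problem with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete cube of dimension $N$ under any number of linear inequalities, with coefficients of any sign and columns of Euclidean norm at most 1. If the right-hand sides are blurred by Gaussian noise of size $C\sqrt{\log N}$, the constrained walk satisfies a log-Sobolev inequality with twice the constant of the free walk, however few points are feasible. The size of the noise is optimal up to the constant. We also prove that such noise makes every sum of $N$ independent bounded vectors log-concave, in every dimension. For the unblurred system we deduce a Brunn–Minkowski inequality and a polynomial time counting algorithm, both up to a logarithmic shift of the right-hand sides.

KEYWORDS: knapsack problem, log-Sobolev inequalities, log-concavity, approximate counting

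AMS SUBJECT CLASSIFICATION: 60J10, 60E15, 68W20

## 1. Introduction

A Gaussian measure conditioned on a convex set keeps its log-Sobolev constant. On the discrete cube, two linear inequalities can already disconnect the state space, and for a general system it is NP-hard to decide whether any point is left. We show that these obstructions are confined to a logarithmic scale. Above that scale, convex constraints on a product space are as harmless as in the Gaussian case.

Let $\mathcal S=\{0,1\}^N$ with $N\ge2$, and let $\nu$ be a product probability on $\mathcal S$ with full support. Let $A$ be a real $m\times N$ matrix *whose columns have Euclidean norm at most 1*. Let $K\subset\mathbf R^m$ be convex with nonempty interior; the main example is $K=\{y:y\le b\}$. Throughout, $g$ is a standard Gaussian vector. For $\sigma>0$ define the probability

$$\eta(x)\ \propto\ \nu(x)\,\mathsf P[Ax+\sigma g\in K]$$

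and the $\eta$-reversible generator

$$\mathcal Lf(x)=\frac1N\sum_{j=1}^N\sqrt{\frac{\eta(T^jx)}{\eta(x)}}\,\big(f(T^jx)-f(x)\big),$$

where $T^j$ flips the $j$th coordinate. For $\sigma=0$, $\nu$ uniform and one inequality with positive coefficients, this is the knapsack Markov chain. That chain was introduced in order to count the feasible points, and we shall use ours for the same purpose.

Mathieu [18] proved a log-Sobolev inequality of order $N$ for the knapsack chain when, for some $\varepsilon>1/2$, all points with at most $\varepsilon N$ ones are feasible. He raised the question of other subsets of the cube. Monotone sets of positive density are now known to have a spectral gap of order $1/N$ [13] and a mixing time $O(N\log N)$ [8], although their log-Sobolev constant can be of order $N^2$ [22]. Without any density assumption, Morris and Sinclair [20] proved polynomial mixing for a fixed number of knapsack constraints. Dyer [11] approximately counts the solutions of $m$ such constraints in time $N^{O(m)}$. All these results use monotonicity.

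Blurred *equalities*, where $K$ shrinks to a point, give Ising models. The spectral condition of [4, 12] covers them when $\sigma$ exceeds a multiple of the operator norm of $A$, which can be $\sqrt N$. Mikulincer and Sohn [19] treat one equality with $\sigma\ge N^\varepsilon$. See also [14] for another spectral criterion, motivated by vector balancing, and [2] for penalized counting of solutions of equations.

We allow any $m$, any signs and any $K$. Our only assumption, in which $C_0$ is a large universal constant, is:

**(B)** $\quad\sigma^2\ge C_0\log N$.

### Statement of the main results

Write $\mathrm{Ent}_\eta f=\eta(f\log f)-\eta(f)\log\eta(f)$. Let $\mathrm{Ent}_j$ be the entropy under the conditional law of the $j$th coordinate given the others.

**Theorem 1.1 (log-Sobolev inequality).** *Under assumption (B), every function $f$ on $\mathcal S$ satisfies*

$$\mathrm{Ent}_\eta(f^2)\le 2N\,\eta(-\mathcal Lf\cdot f).\tag{1.1}$$

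For the free walk the best constant is $N$. We list some consequences.

(i) *Spectral gap*: the spectral gap of $\mathcal L$ is at least $1/N$, see [10].

(ii) *Hypercontractivity*: $\|e^{t\mathcal L}f\|_{L_q(\eta)}\le\|f\|_{L_2(\eta)}$ whenever $2\le q\le1+e^{2t/N}$, see [10].

(iii) *Mixing time*: the rates of $\mathcal L$ need not be bounded, so for simulation one uses the heat bath chain, which resamples a uniformly chosen coordinate. From any starting point, its law is within $\delta$ of $\eta$ in total variation after $CN\log(N/\delta)$ steps. This is proved in Section 4.

The underlying facts hold for all product spaces.

**Theorem 1.2 (log-concavity).** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbf R^m$, independent of $g$, each supported on a set of diameter at most 1. Assume (B).*

(i) *The vector $X_1+\dots+X_N+\sigma g$ has a log-concave density.*

(ii) *Suppose the $X_j$ take finitely many values, and let $\eta$ be their joint law given $X_1+\dots+X_N+\sigma g\in K$. Then, for all $f\ge0$,*

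$$\mathrm{Ent}_\eta f\le2\sum_{j=1}^N\eta(\mathrm{Ent}_jf).\tag{1.2}$$

The third theorem concerns unblurred constraints. For $b\in\mathbf R^m$ let $n(b)=\sharp\{x\in\mathcal S:Ax\le b\}$. For real $r$, the vector $b+r$ is obtained by adding $r$ to every coordinate of $b$.

**Theorem 1.3 (counting).** *Let $0<\delta\le1/2$ and $r=C_1\log(Nm/\delta)$, where $C_1$ is a universal constant.*

(i) *There is a log-concave function $\Psi$ on $\mathbf R^m$ such that, for all $b$,*

$$(1-\delta)\,n(b)\le\Psi(b)\le(1+\delta)\,n(b+r).$$

(ii) *For rational $A$ and $b$, a randomized algorithm returns with probability at least $3/4$ a number between $(1-\delta)n(b)$ and $(1+\delta)n(b+r)$. Its running time is polynomial in the input size and $1/\delta$.*

(iii) *If $n(b-s)\ge1$ for a given $s>0$, then $n(b)$ itself can be approximated within a factor $1\pm\delta$, with probability at least $3/4$, in $(Nm)^{CN/s}$ times polynomial time.*

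Part (i) gives a Brunn–Minkowski inequality for 0–1 points:

$$\sqrt{n(b)\,n(b')}\le\frac{1+\delta}{1-\delta}\;n\Big(\frac{b+b'}2+r\Big).$$

In part (ii), the shift $r$ cannot be replaced by a small constant unless NP $=$ RP. Indeed, for $O(N)$ subsets of $N$ points it is NP-hard to distinguish discrepancy $0$ from discrepancy $c\sqrt N$ [7].

To illustrate part (iii), take $m$ knapsack constraints of capacity 1 with all weights at most $1/(\varepsilon N)$. After rescaling, $x=0$ has slack $s=\varepsilon N/\sqrt m$. The solutions can therefore be approximately counted, with no violation at all, in $(Nm)^{C\sqrt m/\varepsilon}$ times polynomial time. The exponent in [11], which allows arbitrary weights, is of order $m$.

Theorem 1.1 does not apply to $\sigma=0$, and so does not contain the theorem of [18]. In our generality, assumption (B) is necessary.

**Proposition 1.4.** *Let $N=n^4$ with $n$ odd and large, let $\nu$ be uniform, and let $1\le\sigma^2\le(\log N)/320$. There are a matrix $A$ and a polyhedron $K$ for which the spectral gap of $\mathcal L$ is at most $5e^{-\sqrt N/2}$.*

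The central estimate is Lemma 3.2. It bounds the inverse covariance of a measure proportional to $\exp(h\cdot x-x\cdot Qx/2)$ from below by $Q$ plus a diagonal matrix. The coefficient of $Q$ is exactly 1, which is what allows the passage from equalities to convex sets.

As in [18], we replace the object of interest by a better behaved one and show that the difference is felt only with very small probability. Here the comparison takes place in complex space. The idea of following an oscillatory integral with a complex diffusion goes back to [21]; see [9] for a rigorous use. Equation (2.3) below is a complex version of the Polchinski equation [5].

## 2. Estimates on a complex diffusion

In this section and the next, coordinates take the values $\pm1$. Let $0<\tau\le c_0/\log N$, where $c_0$ is a small universal constant. Let $Q$ be a symmetric $N\times N$ matrix with

$$Q\succeq\tau I,\qquad Q_{jj}\le2\tau\quad\text{for all }j.\tag{2.1}$$

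In particular $|Q_{jk}|\le1$. We study

$$Z(h)=\sum_{x\in\{-1,1\}^N}\exp\Big(h\cdot x-\frac12x\cdot Qx\Big).$$

The letter $C$ denotes universal constants, which do not depend on $c_0$ once $c_0$ is small. A quantity is *negligible* if it is bounded by $C(N/\tau)^Ce^{-1/(C\tau)}$, and $\delta_*$ denotes such a bound. Both $C$ and $\delta_*$ may vary between occurrences. Negligible quantities remain so after taking fixed roots or multiplying by fixed powers of $N/\tau$. Since $N\le e^{c_0/\tau}$, each of them is smaller than any prescribed power of $\tau/N$ when $c_0$ is small enough. We use this finitely many times.

We first modify the function

$$\log|2\cosh(s+i\theta)|=\tfrac12\log(2\cosh2s+2\cos2\theta)$$

away from the real axis. Fix a smooth, even, compactly supported $\chi:\mathbf R\to[0,1]$ with $\chi(\theta)=\cos2\theta$ for $|\theta|\le1/2$. Put

$$\ell(s+i\theta)=\tfrac12\log\big(2\cosh2s+2\chi(\theta)\big)-\psi(\theta).$$

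Here $\psi$ is smooth, even and zero on $[-1/4,1/4]$. Its second derivative is nonnegative, compactly supported, and large on the part of the support of $\chi$ outside $[-1/2,1/2]$. We have

$$\ell_s=\frac{\sinh2s}{\cosh2s+\chi},\qquad\ell_{ss}=\frac{2(1+\chi\cosh2s)}{(\cosh2s+\chi)^2}.$$

For $|\theta|\le1/2$ the first term of $\ell$ is harmonic, hence concave in $\theta$. Elsewhere its second derivative in $\theta$ is dominated by $\psi''$. Thus, everywhere,

$$\ell_{ss}\ge0\ge\ell_{\theta\theta},\qquad|\ell_s|\le1,\qquad1\mp\ell_s\le4e^{\mp2s}.\tag{2.2}$$

All derivatives of $\ell$ of positive order are bounded, and $\ell(w)=\log|2\cosh w|$ for $|\mathrm{Im}\,w|\le1/4$.

We identify $z=\xi+i\phi\in\mathbf C^N$ with $(\xi,\phi)\in\mathbf R^{2N}$. The dot product is bilinear, and $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbf R^{2N}$. Let $q_j$ be the $j$th column of $Q^{1/2}$, so that $|q_j|^2\le2\tau$. Let $u$ solve, for $0\le t\le1$,

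$$\partial_tu=\tfrac12\Delta_\xi u+\Delta_\phi u-\tfrac12|\nabla_\xi u|^2+\tfrac12|\nabla_\phi u|^2,\qquad u(0,z)=\sum_j\ell(q_j\cdot z).\tag{2.3}$$

This equation is uniformly parabolic and its nonlinearity depends only on $\nabla u$. It has a unique smooth solution whose space derivatives of positive order are bounded. This is classical, see [17]: one truncates the nonlinearity, solves by Picard iteration, and removes the truncation by the maximum principle for the directional derivatives. We need no quantitative information from this construction. By uniqueness, $u$ is even in $\phi$.

Let $p=\nabla_\xi u-i\nabla_\phi u$, and let $G$ be its real Jacobian matrix. In terms of the blocks of the Hessian $H$ of $u$,

$$G=\begin{pmatrix}H_{11}&H_{12}\\-H_{12}^T&-H_{22}\end{pmatrix}.$$

Let $\Gamma$ be the commutator of $G$ with multiplication by $i$. Up to signs, its blocks are $H_{12}-H_{12}^T$ and $H_{11}+H_{22}$. When $\Gamma=0$, the map $G$ is multiplication by the complex symmetric matrix $H_{11}-iH_{12}$.

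Given $T\in[0,1]$ and a starting point $\zeta_0$, define

$$d\zeta_t=-p(T-t,\zeta_t)\,dt+dB_t+i\sqrt2\,dB'_t,\qquad0\le t\le T,$$

where $B$ and $B'$ are independent Brownian motions in $\mathbf R^N$. For a function $f$ of time and space, write $f_t=f(T-t,\zeta_t)$. The drift of $f_t$ is $(\mathcal Df)_t$, where

$$\mathcal D=-\partial_t+\tfrac12\Delta_\xi+\Delta_\phi-\langle p,\nabla\rangle.$$

Differentiating (2.3) one, two and three times gives, for any fixed vector $v$,

$$\mathcal Dp=0,\qquad\mathcal DG=G^2,\qquad\mathcal D\big(\nabla^3u[v,v,v]\big)=3\nabla^3u[v,v,Gv].\tag{2.4}$$

All the local martingales below are bounded, hence are martingales.

**Lemma 2.1.** *The following hold at all times and points.*

(i) *$\langle v,Gv\rangle\ge0$ for all $v$.*

(ii) *The derivatives of $u$ of orders 1, 2 and 3 in any unit direction are bounded by $CN$.*

(iii) *$\mathsf E\|\Gamma_t\|\le\mathsf E\|\Gamma_T\|$ for $0\le t\le T$.*

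*Proof of (i).* By (2.4), $\mathcal DH_{11}=H_{11}^2-H_{12}H_{12}^T$. Solve $\dot y=-\frac12H_{11}y$ along the path $\zeta$, from any $y_0\in\mathbf R^N$. The process $y\cdot H_{11}y$ has drift $-|H_{12}^Ty|^2$, so it is a supermartingale. Its terminal value is nonnegative by (2.2). Hence $H_{11}(T,\zeta_0)\succeq0$. The same argument applies to $-H_{22}$, because $\mathcal D(-H_{22})=H_{22}^2-H_{12}^TH_{12}$. Finally, the symmetric part of $G$ is $\mathrm{diag}(H_{11},-H_{22})$.

*Proof of (ii).* Solve $\dot R_t=-G_tR_t$ with $R_0=I$. By (i), $\|R_t\|\le1$. By (2.4), the processes

$$p_t,\qquad G_tR_t,\qquad(\nabla^3u)_t[R_tv,R_tv,R_tv]$$

are martingales. The bounds hold for $u(0,\cdot)$, that is at $t=T$, and therefore also at $t=0$.

*Proof of (iii).* By (2.4), $\mathcal D\Gamma=G\Gamma+\Gamma G$. Solve $\dot L_t=-L_tG_t$ with $L_0=I$. Again $\|L_t\|\le1$, and $L_t\Gamma_tR_t$ is a martingale. This gives $\|\Gamma_0\|\le\mathsf E\|\Gamma_T\|$ for every horizon and starting point. The Markov property at time $t$ concludes. □

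From now on $\zeta_0=Q^{-1/2}h$ with $h\in\mathbf R^N$. Set

$$\Phi_T(h)=u(T,Q^{-1/2}h),\qquad w_j=s_j+i\theta_j=q_j\cdot\zeta_T,\qquad\mathcal G=\{\max_j|\theta_j|<1/4\}.$$

On the event $\mathcal G$ the modification of $\log|2\cosh|$ is not seen.

**Lemma 2.2.** *Uniformly in $h$, $T$ and $j$:*

(i) *the Laplace transforms of $s_j-\mathsf Es_j$ and of $\theta_j$ at $\alpha\in\mathbf R$ are at most $e^{2\tau\alpha^2}$; in particular $\mathsf P[\mathcal G^c]\le2Ne^{-1/(128\tau)}$ is negligible;*

(ii) *$\partial_j\Phi_T(h)=\mathsf E\,\ell_s(w_j)\in[-1,1]$ and $|\mathsf Es_j-h_j|\le N$;*

(iii) *$|\partial_j^2\Phi_T+(\partial_j\Phi_T)^2-1|\le\delta_*$.*

*Proof of (i).* By Lemma 2.1 (i), $\langle p(z)-p(z'),z-z'\rangle\ge0$. Adding a Cameron–Martin path $k$ to $(B,B')$ therefore moves $\zeta_T$ by at most $\sqrt2\int_0^T|\dot k|\le\sqrt2\|\dot k\|_{L_2}$. So $s_j$ and $\theta_j$ are $2\sqrt\tau$-Lipschitz functionals of the noise, and Gaussian concentration applies. Since $u$ is even in $\phi$, the process $\bar\zeta$ has the law of $\zeta$. Hence $\mathsf E\theta_j=0$.

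*Proof of (ii).* By evenness, $p_0=Q^{1/2}\nabla\Phi_T(h)$ is real. Also $p_T=\sum_kq_k(\ell_s-i\ell_\theta)(w_k)$. As $p_t$ is a martingale, the first claim follows, and so does $\mathsf Ew=h-TQ\nabla\Phi_T(h)$. This gives the second claim.

*Proof of (iii).* Let $e$ be the $j$th column of $Q^{-1/2}$, so that $|e|\le\tau^{-1/2}$. Consider the complex valued functions

$$\varphi=e\cdot p,\qquad Y=e\cdot Ge+\varphi^2-1.$$

The quantity to be bounded is $|Y_0|$. On $\mathcal G$ we have $\varphi_T=\tanh w_j$ and $e\cdot G_Te=1-\tanh^2w_j$, so $Y_T=0$. We also have $\Gamma_T=0$ on $\mathcal G$. By part (i) and Lemma 2.1, both $\mathsf E|Y_T|$ and $\sup_t\mathsf E\|\Gamma_t\|$ are negligible.

By (2.4),

$$\mathcal DY=e\cdot G^2e+\sum_k(\partial_{\xi_k}\varphi)^2+2\sum_k(\partial_{\phi_k}\varphi)^2.$$

The right side is a quadratic form in the entries of $H$, with coefficients bounded by $C(N/\tau)^C$. If $\Gamma=0$, then $G$ is complex symmetric and the three terms equal $1$, $1$ and $-2$ times $e\cdot G^2e$. The form thus vanishes on the linear space $\{H_{22}=-H_{11},\ H_{12}=H_{12}^T\}$. The distance from $H$ to this space, in operator norm, is at most $C\|\Gamma\|$, and $\|H\|\le CN$. Hence $|\mathcal DY|\le C(N/\tau)^C\|\Gamma\|$, and

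$$|Y_0|\le\mathsf E|Y_T|+\int_0^T\mathsf E|(\mathcal DY)_t|\,dt\le\delta_*.\qquad\square$$

## 3. Covariance inequalities

Write $\Phi=\Phi_1$. The function $Z$ satisfies $\partial_j^2Z=Z$ for each $j$, and Lemma 2.2 (iii) says that $e^\Phi$ almost does. These equations obey a maximum principle, so the errors made in different coordinates only add up.

**Lemma 3.1.** *The function $\Phi-\log Z$, its gradient and its Hessian are negligible, uniformly on $\mathbf R^N$.*

*Proof.* Lemma 2.2 (i) and (ii) give

$$\mathsf E\,e^{-2\,\mathrm{sgn}(h_j)s_j}\le Ce^{-2(|h_j|-N)}.\tag{3.1}$$

Moreover $\partial_j\log Z$ is an average of $\tanh(h_j-\sum_{k\ne j}Q_{jk}x_k)$. With (2.2) we get

$$|\partial_j\Phi_T(h)-\mathrm{sgn}\,h_j|+|\partial_j\log Z(h)-\mathrm{sgn}\,h_j|\le Ce^{-2(|h_j|-N)}.\tag{3.2}$$

Let $M=N+1/\tau$. We first compare the two functions at a corner $h=Mx$ of the box $[-M,M]^N$. There $\nabla\Phi_T-x$ is negligible by (3.2). The Hessian of $u$ at $(T,\zeta_0)$ has norm at most $\mathsf E\|G_T\|$, because $G_tR_t$ is a martingale. On $\mathcal G$ we have $\|G_T\|\le C\sum_je^{-2|s_j|}$, so this Hessian is negligible by (3.1). Equation (2.3) now gives $|\partial_T\Phi_T(h)+x\cdot Qx/2|\le\delta_*$, whence

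$$|\Phi(Mx)-NM+x\cdot Qx/2|\le\delta_*.$$

The same estimate holds for $\log Z(Mx)$, since a configuration at Hamming distance $k$ from $x$ has relative weight at most $e^{-2k/\tau}$.

Next we treat the whole box. For a function $f$, let $I_jf$ be the solution of $\partial_j^2(I_jf)=I_jf$ that agrees with $f$ at $h_j=\pm M$. The operator $I_j$ is linear and preserves positivity. Take $f=e^\Phi$. Lemma 2.2 gives $|\partial_j^2f-f|\le\delta_*f$ and $|\partial_j\log f|\le1$. The Dirichlet Green function of $1-\partial_j^2$ on $[-M,M]$ lies between $0$ and $\frac12e^{-|h_j-y|}$. Therefore

$$|f-I_jf|(h)\le\delta_*\int_{-M}^M\tfrac12e^{-|h_j-y|}\,e^{|h_j-y|}f(h)\,dy=\delta_*Mf(h).$$

By positivity,

$$(1-\delta_*M)^Nf\le I_1\cdots I_Nf\le(1+\delta_*M)^Nf.$$

The middle term is a nonnegative linear combination of the corner values of $f$. The same combination of the corner values of $Z$ equals $Z(h)$. So $\Phi-\log Z$ is negligible on the box. Integrating (3.2), one coordinate at a time, extends the bound to $\mathbf R^N$.

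Finally, restrict $\Phi-\log Z$ to a line. Its third derivative is at most $P=C(N/\tau)^C$, by Lemma 2.1 (ii) and because the third derivative of $\log Z$ is a third central moment. Taylor's formula with step $a$ bounds its first derivative by $\delta_*/a+Pa^2$ and its second derivative by $4\delta_*/a^2+Pa$. Take $a=\delta_*^{1/3}$. □

**Lemma 3.2.** *Let $Q\succeq0$ satisfy $Q_{jj}\le\tau\le c_0/\log N$, and let $h\in\mathbf R^N$. Let $\Sigma$ be the covariance matrix of the probability on $\{-1,1\}^N$ proportional to $\exp(h\cdot x-x\cdot Qx/2)$. Let $D$ be the diagonal part of $\Sigma$, and $\gamma=\tau^3/N^2$. Then*

$$\Sigma^{-1}\succeq Q+\frac1{1+C\tau}(D+\gamma I)^{-1}.\tag{3.3}$$

*Proof.* Replacing $Q$ by $Q+\tau I$ does not change the measure and ensures (2.1). It is then enough to prove (3.3) for the new matrix up to an error $\tau I$.

Take $T=1$ and $\alpha\in\mathbf R^N$, and put $\beta=\nabla^2\Phi(h)\alpha$. Let $V_t=R_tQ^{-1/2}\alpha$ and $P_t=G_tV_t$. Then $P_t$ is a martingale and $\dot V_t=-P_t$. Since $H_{12}=0$ at real points, $P_0=Q^{1/2}\beta$. Consequently

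$$\mathsf E\langle V_1,P_1\rangle=\langle V_0,P_0\rangle-\int_0^1\mathsf E|P_t|^2dt\le\alpha\cdot\beta-\beta\cdot Q\beta.\tag{3.4}$$

We can write $P_1=\sum_j\pi_jq_j$, where $\pi_j\in\mathbf C$ is the derivative of $\ell_s-i\ell_\theta$ at $w_j$ in the direction $q_j\cdot V_1$. Then $\mathsf E\pi_j=\beta_j$ and $|\pi_j|\le C|\alpha|$. Also

$$\langle V_1,P_1\rangle=\sum_j\mathrm{Re}\big(\overline{q_j\cdot V_1}\,\pi_j\big).$$

Each term is nonnegative by (2.2). On $\mathcal G$ it equals $|\pi_j|^2\,\mathrm{Re}\cosh^2w_j$, and $\mathrm{Re}\cosh^2w_j>0$. By Cauchy–Schwarz, (3.4) yields

$$\alpha\cdot\beta\ge\beta\cdot Q\beta+\sum_j\frac{|\mathsf E[\pi_j;\mathcal G]|^2}{d_j},\qquad d_j=\mathsf E\Big[\frac1{\mathrm{Re}\cosh^2w_j};\mathcal G\Big].\tag{3.5}$$

Let us bound $d_j$. For $w=s+i\theta$ with $|\theta|\le1/4$, and $\chi=\cos2\theta$, we have

$$\mathrm{Re}\cosh^2w=\frac{1+\chi\cosh2s}2\ge\chi\cosh^2s,\qquad1-\ell_s^2=\frac{1+\chi^2+2\chi\cosh2s}{(\cosh2s+\chi)^2}\ge\frac\chi{\cosh^2s}.$$

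As $1/\chi\le\chi+C\theta^2$, it follows that

$$d_j\le\mathsf E[1-\ell_s(w_j)^2]+C\,\mathsf E[\theta_j^2\cosh^{-2}s_j].$$

Put $\bar s=\mathsf Es_j$. Since $\cosh^{-2}s_j\le e^{2|s_j-\bar s|}\cosh^{-2}\bar s$, Lemma 2.2 (i) bounds the last expectation by $C\tau\cosh^{-2}\bar s$. On the other hand, the event $\mathcal G\cap\{|s_j-\bar s|\le1\}$ has probability at least $1/2$, so $\cosh^{-2}\bar s\le C\,\mathsf E[1-\ell_s(w_j)^2]$. Jensen's inequality, Lemma 2.2 (ii) and Lemma 3.1 now give

$$d_j\le(1+C\tau)\big(1-(\partial_j\Phi)^2\big)\le(1+C\tau)(D_{jj}+\gamma).$$

Let $U$ denote the right side of (3.3). By Lemmas 2.2 (i) and 3.1, the vectors $\beta$ and $(\mathsf E[\pi_j;\mathcal G])_j$ are both within $\delta_*|\alpha|$ of $\Sigma\alpha$. Since $\|U\|\le C(N/\tau)^C$, inequality (3.5) becomes

$$\Sigma U\Sigma\preceq\Sigma+\delta_*I.$$

The matrix $X=U^{1/2}\Sigma U^{1/2}$ then satisfies $X^2\preceq X+\delta_*I$, so $X\preceq(1+\delta_*)I$. Hence $\Sigma^{-1}\succeq U-\delta_*I\succeq U-\tau I$. □

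## 4. Convexity and log-Sobolev inequality

Fix $\tau=c_0/\log N$. For $n\le N$, let $\mathcal C_n$ be the class of probabilities on $\{-1,1\}^n$ of the form

$$\eta(x)\propto e^{h\cdot x}\,\mathsf P[Bx+g\in K],$$

where the columns of the matrix $B$ have squared norm at most $\tau$, and $K$ is convex with nonempty interior. These classes are stable under changing $h$ and under conditioning on a coordinate. If $C_0=1/(4c_0)$, an affine change of variables puts the measure of Theorem 1.1 in $\mathcal C_N$.

**Lemma 4.1.** *There is $\kappa=1+C\tau$ such that, for all $\eta\in\mathcal C_n$ and all functions $f_j$ of one coordinate,*

$$\mathrm{Var}_\eta\Big(\sum_jf_j(x_j)\Big)\le\kappa\sum_j\mathrm{Var}_\eta f_j(x_j).$$

*Proof.* We may assume $n\ge2$. Put $Q=B^TB$ and $\gamma=\tau^3/n^2$. The measure $\eta$ is the first marginal of the law proportional to

$$e^{h\cdot x-|Bx-y|^2/2}\,\mathbf 1_K(y)\,dy.$$

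Given $y$, the law of $x$ is that of Lemma 3.2 with field $h+B^Ty$. Call its covariance $\Sigma_y$, with diagonal part $D_y$. The density of $y$ is proportional to $e^{-W}\mathbf 1_K$, where $W(y)=|y|^2/2-\log Z(h+B^Ty)$. Since $\Sigma_y^{-1}\succ Q$,

$$\nabla^2W=I-B\Sigma_yB^T\succ0.\tag{4.1}$$

The Brascamp–Lieb inequality [6] states that, for such a density on a convex set, $\mathrm{Var}\,F\le\mathsf E[\nabla F\cdot(\nabla^2W)^{-1}\nabla F]$. We apply it to $F(y)=\mathsf E[\alpha\cdot x\mid y]$, whose gradient is $B\Sigma_y\alpha$. Let $D$ be the diagonal part of $\mathrm{Cov}_\eta$. Using the law of total variance, Woodbury's identity and (3.3), we obtain

$$\begin{aligned}\mathrm{Cov}_\eta&\preceq\mathsf E\big[\Sigma_y+\Sigma_yB^T(I-B\Sigma_yB^T)^{-1}B\Sigma_y\big]=\mathsf E\big[(\Sigma_y^{-1}-Q)^{-1}\big]\\&\preceq(1+C\tau)\,\mathsf E[D_y+\gamma I]\preceq(1+C\tau)(D+\gamma I).\end{aligned}\tag{4.2}$$

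It remains to remove $\gamma$. Fix $j\ne k$ and let $(p_{\pm\pm})$ be the law of $(x_j,x_k)$. The odds ratio $p_{++}p_{--}/(p_{+-}p_{-+})$ does not depend on $h_j$ or $h_k$. Choose these two fields so that $x_j$ and $x_k$ are centred. Then (4.2) bounds their covariance by $1/2$ in absolute value, so the odds ratio lies in $[1/9,9]$. For arbitrary fields, each $p_{ab}$ is therefore at most 9 times the product of its marginals, and

$$|\mathrm{Cov}_\eta(x_j,x_k)|=4|p_{++}p_{--}-p_{+-}p_{-+}|\le CD_{jj}D_{kk}.$$

Consider the correlation matrix of $\eta$. By (4.2), its principal submatrix on $\{j:D_{jj}\ge\gamma/\tau\}$ has norm at most $1+C\tau$. All the off-diagonal entries outside this submatrix are at most $C\sqrt{\gamma/\tau}=C\tau/n$ in absolute value. The whole matrix thus has norm at most $1+C\tau$, which is the claim. □

The passage from variance to entropy is due to Anari, Jain, Koehler, Pham and Vuong [1]. We include the argument.

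**Lemma 4.2.** *Every $\eta\in\mathcal C_n$ satisfies $\mathrm{Ent}_\eta f\le2\sum_j\eta(\mathrm{Ent}_jf)$ for all $f\ge0$.*

*Proof.* We may assume $f>0$ and $\eta(f)=1$. Let $z_j=\eta(f\mid x_j)$, and for $0\le t\le1$ let

$$\Theta(t)=\log\eta\Big(\prod_j\big(1+t(z_j-1)\big)^{1/\kappa}\Big).$$

Tilting $\eta$ by this product gives a measure $\eta_t\in\mathcal C_n$. With $f_j=(z_j-1)/(1+t(z_j-1))$, Lemma 4.1 gives

$$\Theta''(t)=\kappa^{-2}\mathrm{Var}_{\eta_t}\Big(\sum_jf_j\Big)-\kappa^{-1}\sum_j\eta_t(f_j^2)\le0.$$

As $\Theta(0)=\Theta'(0)=0$, we get $\Theta(1)\le0$. The variational formula for entropy then yields $\sum_j\mathrm{Ent}_\eta z_j\le\kappa\,\mathrm{Ent}_\eta f$. By the chain rule,

$$(n-\kappa)\,\mathrm{Ent}_\eta f\le\sum_j\eta\big(\mathrm{Ent}_{\eta(\cdot\mid x_j)}f\big).$$

Let $k_n$ be the best constant that can replace 2 in the lemma. Each conditional measure above lies in $\mathcal C_{n-1}$, so $k_n\le k_{n-1}(n-1)/(n-\kappa)$. Since $k_1=1$,

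$$k_n\le\exp\big(2(\kappa-1)(1+\log N)\big)\le2$$

when $c_0$ is small. □

*End of the proof of Theorem 1.1.* On two points with masses $a$ and $1-a$, the inequality $\mathrm{Ent}(f^2)\le c_a(f(1)-f(0))^2$ holds with

$$c_a=a(1-a)\frac{\log a-\log(1-a)}{2a-1},$$

see [10]. The logarithmic mean dominates the geometric mean, so $c_a\le\sqrt{a(1-a)}$. Summing over the edges of the cube, we find

$$\sum_j\eta(\mathrm{Ent}_jf^2)\le\sum_{\{x,x'\}:\,x\sim x'}\sqrt{\eta(x)\eta(x')}\,\big(f(x)-f(x')\big)^2=N\eta(-\mathcal Lf\cdot f).$$

Lemma 4.2 concludes. □

*Proof of the mixing time bound.* By Lemma 4.2 and convexity of entropy, one heat bath step multiplies the relative entropy with respect to $\eta$ by at most $1-1/(2N)$.

The function $y\mapsto-\log\mathsf P[y+\sigma g\in K]$ is convex by Prékopa's theorem (marginals of log-concave functions are log-concave, see [6]). Its Hessian is $\sigma^{-2}I$ minus a covariance matrix, hence at most $I$. Replacing it by its tangent at $0$ shows that $\eta\propto e^{-F}\pi$, where $\pi$ is a product probability and $0\le F\le N^2/2$.

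After $\lceil N\log(2N/\delta)\rceil$ steps, all coordinates have been updated except with probability $\delta/2$. Condition on such a sequence of coordinates and consider the last update of each. The probability of being at $x$ is at most $e^{N^3/2}\pi(x)\le e^{N^3}\eta(x)$, so the relative entropy is at most $N^3$. By Pinsker's inequality, $CN\log(N/\delta)$ further steps suffice. □

*Proof of Theorem 1.2.* We reduce to two-point laws by an extreme point argument in the spirit of [15]. Let $\nu=\nu_1\otimes\dots\otimes\nu_N$ be finitely supported, let $\eta\propto w\nu$ for a positive weight $w$, and fix a function $f$. We claim that $\eta$ is a finite mixture of measures $\eta'\propto w\nu'$ with $\eta'(f)=\eta(f)$, where each $\nu'$ is a product of laws with at most two atoms.

Indeed, with $c=\eta(f)$, the equation $\nu((f-c)w)=0$ is one linear condition on $\nu_1$. The probabilities on the support of $\nu_1$ that satisfy it form a polytope whose vertices have at most two atoms. Decompose $\nu_1$ into such vertices. Then do the same with $\nu_2$ in each piece, and so on.

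For (ii), each $\eta'$ belongs to some $\mathcal C_n$ after a change of variables, or is a point mass. Since the means agree, $\mathrm{Ent}_\eta f$ is the average of the $\mathrm{Ent}_{\eta'}f$. Moreover

$$\eta(\mathrm{Ent}_jf)=\inf_F\ \eta\big(f\log(f/F)-f+F\big),$$

where $F$ ranges over positive functions not depending on the $j$th coordinate. This expression is concave in $\eta$, so (1.2) follows from Lemma 4.2.

For (i), rescale so that $\sigma=1$ and put $S=\sum_jX_j$. Suppose first that the laws are finitely supported. The Hessian of the logarithm of the density at $y$ is $\mathrm{Cov}(S\mid S+g=y)-I$. Apply the decomposition with $w=e^{-|S-y|^2/2}$ and $f=v\cdot S$. The variance of $f$ is the average of its variances under the $\eta'$, and each of these is at most $|v|^2$ by (4.1). The density is thus log-concave. In general, approximate each law weakly by laws on finite subsets of its support. The densities converge pointwise, which preserves log-concavity. □

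## 5. Approximate counting

The blurred measure may concentrate far from the feasible set, because entropy can outweigh a Gaussian penalty. We correct this by an exponential tilt, as in the maximum entropy method of [3]. Set

$$L=\log(Nm/\delta),\qquad\sigma^2=C_0L,\qquad\rho=4\sigma\sqrt L,\qquad r=18\rho,\qquad p=4e^{-8L}.$$

Then (B) holds, $\rho\ge1$ and $p\le\delta/(10Nm)$. Write $u=Ax-b$. Each $u_k$ varies by at most $N$ over $\mathcal S$. For $\omega\in\mathbf R_+^m$ let

$$w_\omega(x)=e^{-\omega\cdot u}\,\mathsf P[u_k+\sigma g_k\le\rho\ \text{ for all }k],\qquad W_b(\omega)=\sum_{x\in\mathcal S}w_\omega(x).$$

Theorem 1.1 and the mixing time bound apply to $\eta_\omega=w_\omega/W_b(\omega)$. Put $\bar u_k=\eta_\omega(u_k)$. Every feasible $x$ has $w_\omega(x)\ge1-mp$, so

$$W_b(\omega)\ge(1-\delta/10)\,n(b).\tag{5.1}$$

Call $\omega$ *balanced* if $\bar u_k\le13\rho$ for all $k$, and $\bar u_k\ge7\rho$ whenever $\omega_k>0$.

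**Lemma 5.1.** *If $\omega$ is balanced, then $(1-\delta/10)\,W_b(\omega)\le n(b+r)$.*

*Proof.* Let $x$ have the product law proportional to $e^{-\omega\cdot Ax}$, independently of $g$. By Theorem 1.2 (i) and Prékopa's theorem, $F(v)=\mathsf P[Ax+\sigma(g+v)\le b+\rho]$ is log-concave in $v$.

Now condition $(x,g)$ on $Ax+\sigma g\le b+\rho$. Then $x$ has law $\eta_\omega$, and $\mathsf Ee^{v\cdot g}=e^{|v|^2/2}F(v)/F(0)$. Bounding $\log F$ by its tangent at $0$ gives $\mathsf Ee^{v\cdot(g-\mathsf Eg)}\le e^{|v|^2/2}$. Hence $\sigma|g_k-\mathsf Eg_k|\le\rho$ except with probability $p/2$.

Given $x$, the variable $g_k$ is a standard Gaussian conditioned to lie below $c=(\rho-u_k)/\sigma$. Such a variable differs from $\min(c,0)$ by more than $t$ with probability at most $2e^{-t^2/2}$. With $v_k=-\sigma\mathsf Eg_k$, we conclude that

$$\big|(u_k-\rho)_+-v_k\big|\le2\rho\tag{5.2}$$

with probability at least $1-p$.

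If $v_k\le2\rho$, then (5.2) implies $u_k\le5\rho$. In this case $\bar u_k\le5\rho+Np<7\rho$, so $\omega_k=0$.

If $v_k>2\rho$, then (5.2) confines $u_k$ to an interval of length $4\rho$ contained in $]\rho,\infty[$. The mean $\bar u_k$ is within $Np\le\rho$ of this interval. So (5.2) implies $0<u_k\le\bar u_k+5\rho\le r$.

Therefore, with $\eta_\omega$-probability at least $1-mp$, we have both $Ax\le b+r$ and $\omega\cdot u\ge0$. There are at most $n(b+r)$ such points, and each has weight $w_\omega(x)\le1$. □

*Proof of Theorem 1.3 (i).* Let $\Psi(b)=\inf_{\omega\ge0}W_b(\omega)$. Each function $b\mapsto W_b(\omega)$ is log-concave, by Theorem 1.2 (i) and Prékopa's theorem, and so is their infimum. The lower bound is (5.1). For the upper bound we may assume $\Psi(b)>0$. The function

$$\Pi(\omega)=\log W_b(\omega)+10\rho\sum_k\omega_k$$

then attains its minimum on $\mathbf R_+^m$. Since $\partial_k\Pi=10\rho-\bar u_k$, a minimizer is balanced, and Lemma 5.1 applies.

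*Proof of (ii).* Start from $\omega=0$ and repeat the following step. Estimate every $\bar u_k$ within $\rho$ by sampling from $\eta_\omega$ with the heat bath chain.

- If the estimate for some $k$ exceeds $12\rho$, increase that $\omega_k$ by $N^{-2}$.
- Otherwise, if the estimate for some $k$ with $\omega_k>0$ is below $8\rho$, decrease that $\omega_k$ by $N^{-2}$.
- Otherwise, stop.

The weights involve only exponentials and one-dimensional Gaussian distribution functions, which can be computed to the required relative precision in polynomial time. Polynomially many samples make all the estimates correct with probability at least $0.9$. Assume that they are.

Since $\partial_k^2\Pi=\mathrm{Var}_{\eta_\omega}u_k\le N^2/4$, each change decreases $\Pi$ by at least $1/(2N^2)$. We have $\Pi(0)\le N\log2$. If $n(b)\ge1$, then also $\Pi\ge-\log2$ by (5.1). So if the procedure makes more than $2N^2(N+1)$ changes, then $n(b)=0$ and we return $0$.

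Otherwise it stops at a balanced $\omega$. We can sample in polynomial time from $\eta_\omega$ conditioned on any set of coordinates. The reduction of counting to sampling [16], which estimates successive conditional marginals, then gives $W_b(\omega)$ within a factor $1\pm\delta/2$ with probability at least $0.9$. We return this estimate. It lies in the required interval by (5.1) and Lemma 5.1.

*Proof of (iii).* Define the parameters of this section with $1/2$ in place of $\delta$, and find a balanced $\omega$ as above. Under $\eta_\omega$, the variable $\mathbf 1\{Ax\le b\}/w_\omega(x)$ takes values in $[0,2]$ and has mean

$$\frac{n(b)}{W_b(\omega)}\ge\frac{n(b)}{2\,n(b+r)}.$$

We estimate this mean and $W_b(\omega)$, each within a factor $1\pm\delta/3$, and multiply. The mean requires $C\delta^{-2}n(b+r)/n(b)$ samples. Sampling errors can be made exponentially small at polynomial cost. It therefore suffices to show that

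$$n(b+r)/n(b)\le3\cdot2^{2r(N+1)/s}.\tag{5.3}$$

This is trivial if $s\le r$. For $s>r$, the concave function $f(t)=\log_2\Psi(b+t)$ satisfies $f(-s)\ge-1$ and $f(r)\le N$. Hence $f(r)-f(-r)\le2r(N+1)/(r+s)$. By part (i), $n(b+r)\le2\Psi(b+r)$ and $\Psi(b-r)\le\frac32n(b)$. This proves (5.3). □

## 6. A slowly mixing example

*Proof of Proposition 1.4.* Split the coordinates into $m=n^3$ blocks of size $n$, and let $(Ax)_k$ be the number of ones in block $k$. Put $S_k=(Ax)_k-n/2$, and let $\bar S$ be the average of the $S_k$. Take $K=\{y:|y_k-y_1|\le a\text{ for all }k\}$. As $a\to0$, the measure $\eta$ converges to the first marginal of the law on $\mathcal S\times\mathbf R$ proportional to

$$\prod_ke^{-(S_k-y)^2/(2\sigma^2)}\,dy.$$

By continuity it suffices to bound the spectral gap of the limit by $4e^{-\sqrt N/2}$.

The density of $y$ is proportional to $F(y)^m$, where, with $x$ uniform and $g$ one-dimensional,

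$$F(y)=\mathsf E\,e^{-(S_1-y)^2/(2\sigma^2)}=\mathsf E\Big[\cos^n\Big(\frac g{2\sigma}\Big)\cos\Big(\frac{gy}\sigma\Big)\Big].$$

Writing $c=\cos(g/(2\sigma))$, we get $F(1/2)-F(0)=\mathsf E[c^n(c-1)]$. Since $n$ is odd, the integrand is always at least $-1/n$, and it is at least $1/2$ when $\pi-n^{-1/2}\le g/(2\sigma)\le\pi$. Our assumption on $\sigma$ gives $e^{-2\pi^2\sigma^2}\ge n^{-1/4}$, so this event has probability at least $\frac23n^{-3/4}$. Hence $F(1/2)-F(0)\ge1/n$ for large $n$.

The function $F$ is 1-Lipschitz and bounded by 1. Thus $F(y)\le(1-\frac1{2n})F(y+\frac12)$ for $|y|\le1/(4n)$, and

$$\mathsf P\big[|y|\le1/(4n)\big]\le\Big(1-\frac1{2n}\Big)^m\le e^{-\sqrt N/2}.$$

Given $x$, the variable $y$ is Gaussian with mean $\bar S$ and variance $\sigma^2/m$. On the set $E=\{|\bar S|=1/(2m)\}$, it lies in $[-1/(4n),1/(4n)]$ with probability at least $1/2$. So $\eta(E)\le2e^{-\sqrt N/2}$.

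Let $f=\mathbf 1\{\bar S>0\}$. Since $N$ is odd, symmetry gives $\mathrm{Var}_\eta f=1/4$. Every edge along which $f$ changes has both ends in $E$. Bounding geometric means by arithmetic means, we get $\eta(-\mathcal Lf\cdot f)\le\eta(E)/2\le e^{-\sqrt N/2}$. The spectral gap is therefore at most $4e^{-\sqrt N/2}$. □

## References

[1] N. Anari, V. Jain, F. Koehler, H.T. Pham and T.-D. Vuong (2022) Entropic independence: optimal mixing of down-up random walks. *Proc. 54th ACM STOC*.

[2] A. Barvinok (2026) Computing Gaussian and exponential integrals in $\mathbf R^n$. Preprint, arXiv:2606.23556.

[3] A. Barvinok and J.A. Hartigan (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* **45**, 252–289.

[4] R. Bauerschmidt and T. Bodineau (2019) A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276**, 2582–2588.

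[5] R. Bauerschmidt, T. Bodineau and B. Dagallier (2024) Stochastic dynamics and the Polchinski equation: an introduction. *Probab. Surv.* **21**, 200–290.

[6] H.J. Brascamp and E.H. Lieb (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

[7] M. Charikar, A. Newman and A. Nikolov (2011) Tight hardness results for minimizing discrepancy. *Proc. 22nd ACM–SIAM SODA*.

[8] Y. Chen (2026) Mixing time under monotone censoring. With an appendix by Y. Peres. Preprint, arXiv:2609.16515.

[9] J.G. Conlon and T. Spencer (2014) A strong central limit theorem for a class of random surfaces. *Commun. Math. Phys.* **325**, 1–15.

[10] P. Diaconis and L. Saloff-Coste (1996) Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6**, 695–750.

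[11] M. Dyer (2003) Approximate counting by dynamic programming. *Proc. 35th ACM STOC*.

[12] R. Eldan, F. Koehler and O. Zeitouni (2022) A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields* **182**, 1035–1051.

[13] Y. Fei and R. Ferreira Pinto Jr. (2025) On the spectral expansion of monotone subsets of the hypercube. *Proc. APPROX/RANDOM*, arXiv:2505.02685.

[14] H. Guo, D.A. Spielman and X. Zhang (2026) Subgaussian vector balancing by an Ising model. Preprint, arXiv:2610.18639.

[15] W. Hoeffding (1955) The extrema of the expected value of a function of independent random variables. *Ann. Math. Statist.* **26**, 268–275.

[16] M. Jerrum, L. Valiant and V. Vazirani (1986) Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43**, 169–188.

[17] O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva (1968) *Linear and Quasi-linear Equations of Parabolic Type*. Amer. Math. Soc., Providence.

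[18] P. Mathieu (2002) Log-Sobolev and spectral gap inequalities for the knapsack Markov chain. *Markov Processes Relat. Fields* **8**, 595–610.

[19] D. Mikulincer and Y. Sohn (2025) Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint, arXiv:2512.22803.

[20] B. Morris and A. Sinclair (2004) Random walks on truncated cubes and sampling 0–1 knapsack solutions. *SIAM J. Comput.* **34**, 195–226.

[21] G. Parisi (1983) On complex probabilities. *Phys. Lett. B* **131**, 393–395.

[22] P.O. Santos, R. Tripathi and P. Youssef (2026) Log-Sobolev under random monotone censoring. Preprint, arXiv:2606.09221.
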